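# THE PRICE OF DISCOUNTING SUSPECTS IN BYZANTINE-RESILIENT CONSENSUS: RETENTION THRESHOLDS AND A LOWER BOUND FOR ATTENUATING RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A resilient aggregator may discount senders flagged by an unreliable detector. Topology-preserving sender-screened clipping (TPSC) retains a fraction $\kappa$ of a flagged in-range deviation. With $n$ honest and at most $H$ Byzantine agents on a $(2H+1)$-robust graph, it is known to reach consensus for every detector and every fixed $\kappa>0$, with a time bound of order $\kappa^{-(n-1)}$. We determine how far this can be improved. If honest links are bidirectional and every honest agent hears $H$ attackers, a nonincreasing schedule guarantees agreement exactly when $\sum_t\kappa_t^D=\infty$, where $D$ is a bootstrap-percolation time. A windowed form of this condition characterizes consensus of linear critics with bounded features. Over all admissible directed graphs with $n\ge4H+1$, the worst exponent is exactly $n-2H-1$. It occurs with $H+1$ flags per receiver, whereas with at most $H$ flags even $\kappa=0$ gives consensus, because flagged senders still move the clipping interval. Closing that channel is expensive. Consider any rule that, in every round, stays in the safe interval, responds at a fixed rate when its unflagged senders all lie on one side, and limits the influence of flagged messages to $\kappa$. On one network, and with only $H$ flags, every such rule needs time $\kappa^{-(n-O(\sqrt n+H))}$ as $\kappa\to0$. A midpoint rule matches this exponent up to the $O(\sqrt n+H)$ term.

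## 1 INTRODUCTION

### 1.1 Motivation

Agents that learn from private feedback must exchange estimates, and some senders may lie. A detector, or *screen*, can point to likely liars, but ignoring everyone it flags can disconnect the honest agents. The PARC actor–critic method of Anonymous (2027) handles this with TPSC. Each receiver builds an interval from all messages. It then replaces flagged outliers by its own value and shrinks flagged in-range deviations by a retention factor $\kappa$.

Consensus is proved there for every screen at any fixed $\kappa>0$. The experiments favor small retention, but the constants of the proof grow as $\kappa^{-(n-1)}$ (Lemma 14 of that paper). We ask (1) how fast retention may vanish, (2) whether the large exponent is real, and (3) whether another way of discounting suspects can avoid it.

### 1.2 Related Work

Iterative Byzantine consensus rests on trimming and graph robustness (LeBlanc et al., 2013). Vaidya et al. (2012) prove contraction by propagating one half of the value range through the graph. Our Lemma 3 is their argument with varying weights and perturbations. Zhang et al. (2015) relate robustness to threshold contagion. Our main contributions are the converses.

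Criteria of the form $\sum_t\kappa_t^D=\infty$ are classical for simulated annealing and Markov chains with rare transitions (Hajek, 1988; Tsitsiklis, 1989). Slow averaging on directed graphs is also known (Olshevsky & Tsitsiklis, 2009). Our shields adapt the idea of a metastable well. In those linear models the transition orders are prescribed, while here they result from nonlinear clipping and an adversary, subject to graph robustness. Theorem 3 further allows a whole class of update rules.

Trust-based consensus assumes informative observations about senders (Yemini et al., 2022), and Zhang et al. (2026) pursue exact convergence through statistical identification. We assume nothing about the screen's accuracy. Ben-David et al. (2025) use untrusted predictions of faulty identities to speed up exact agreement on complete networks. Proposition 2 follows the fast-path-and-fallback pattern of that work and of Kursawe (2002). For screened clipping, the best earlier guarantee we know is that of Anonymous (2027), and we know of no earlier lower bound on agreement time in terms of retention.

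### 1.3 Our Contributions

**Setting.** We keep PARC's communication model and allow retention to vary with time. Our results concern agreement and its speed. They do not bound the critics' bias relative to the team average.

**Thresholds.** We give sufficient conditions on nonincreasing schedules for every admissible graph. They are necessary when honest links are bidirectional and all honest agents hear $H$ attackers (Theorem 1). For $n\ge4H+1$, the worst-case exponent jumps from $0$ to $n-2H-1$ when the flag budget rises from $H$ to $H+1$ (Theorem 2).

**Lower bound.** Every rule that is safe, responsive and attenuating in each round has worst-case exponent at least $n-4H-2\lceil\sqrt n\rceil-1$, provided this number is at least $2H$ (Theorem 3). The adversary circulates one value around a long ring and stores another in a short loop, which it repeatedly reroutes.

**Examples.** Perfectly detected attackers can shift TPSC's limit at every retention level. For fixed inputs and a known bound on $n$, a clocked rule outside the attenuating class removes their influence and still agrees under every screen.

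## 2 Problem Formulation

### 2.1 System Model and Screened Clipping

Agents communicate synchronously on a directed graph. The honest set $\mathcal N^+$ has $n$ members, and at most $H\ge1$ other agents are Byzantine. Byzantine agents see honest proposals and may send different values to different receivers. A graph is *$r$-robust* if, of any two disjoint nonempty vertex sets, one has a member with at least $r$ in-neighbors outside its own set.

Aggregation acts coordinatewise, so we describe one coordinate. In round $t$, honest agent $i$ adds an innovation to its value and sends the proposal $\tilde z_{i,t}=z_{i,t}+\xi_{i,t}$. A receiver with proposal $z$ and received values $(y_j)$ forms $I=[L,U]$, where

$$L=\min\{z,\ (H+1)\text{th smallest }y_j\},\qquad U=\max\{z,\ (H+1)\text{th largest }y_j\}.$$

This *safe interval* consists of the points that lie in the range of $z$ and the honest received values, whichever $H$ senders are Byzantine.

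The screen flags an arbitrary set of in-neighbors. With retention $\kappa_t\in[0,1]$ and self slot $y_i=z$, TPSC outputs

$$z_{i,t+1}=\sum_j a_{ij}\hat y_j,\qquad \hat y_j=\begin{cases}z,& j\text{ flagged},\ y_j\notin I,\\ z+\kappa_t(y_j-z),& j\text{ flagged},\ y_j\in I,\\ \Pi_I(y_j),&\text{otherwise},\end{cases}\tag{1}$$

where $\Pi_I$ is projection onto $I$.

### 2.2 Agreement and Critic Consensus

Write $\operatorname{sp}$ for the maximum minus the minimum over honest agents. Let $S_t=\operatorname{sp}(z_t)$, maximized over coordinates if there are several.

A rule *guarantees agreement* if, without innovations, $S_t\to0$ for every starting round, initial condition, attack and screen. Its *halving time* $T_{1/2}$ is the least number of rounds that halves the span in all such runs. It *guarantees critic consensus* if $S_t\to0$ for every attack, screen and innovation sequence satisfying Assumption 2. When a flag budget is stated, only screens within that budget are considered.

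## 3 Retention Depth and Attenuating Rules

### 3.1 Retention Depth

For $A\subseteq\mathcal N^+$, set $A_0=A$. Obtain $A_{k+1}$ by adding every honest agent with at least $H+1$ in-neighbors in $A_k$. This process is bootstrap percolation. Let $\tau(A)$ be the first $k$ with $A_k=\mathcal N^+$, or $\infty$ if there is none. The *retention depth* is

$$D=\max_{\varnothing\ne A\subsetneq\mathcal N^+}\ \min\{\tau(A),\tau(\mathcal N^+\setminus A)\}.\tag{2}$$

A nonempty honest set is *closed* if each member has at most $H$ honest in-neighbors outside it. When $\tau(A)=\infty$, the agents never reached form a closed set.

A *shield of depth $d$ with root $o$* is a chain $\mathcal N^+=X_0\supseteq X_1\supseteq\dots\supseteq X_d\ni o$ such that, for $1\le k\le d$:

- every member of $X_k$ has at most $H$ honest in-neighbors outside $X_{k-1}$;
- every member of $X_k$ is reachable from $o$ by a directed path inside $X_k$.

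Under a suitable screen and attack, each layer reduces the outside pull on the root by another factor of order $\kappa$.

### 3.2 Attenuating Rules

A general rule maps the receiver's proposal, the received values and the flags to an output. The map may depend on the receiver, the graph, the round and the entire past. For $c\in(0,1)$, call the rule *$(\kappa,c)$-attenuating* if in every round, on all inputs with exactly $H$ flags, it has three properties.

- **Safety.** The output lies in $I$.
- **Attenuation.** Changing the flagged values changes the output by at most $\kappa$ times the span of $z$ and the unflagged values.
- **Responsiveness.** If all unflagged values are at least $v\ge z$, the output is at least $z+c(v-z)$. The mirror condition also holds.

Responsiveness prevents a rule from achieving attenuation merely by slowing down. It requires nothing when unflagged senders lie on both sides of the receiver.

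Let $I^\circ=[L^\circ,U^\circ]\subseteq I$ be the safe interval computed after replacing all flagged values by $z$. The *midpoint rule* outputs

$$(1-\kappa_t)\frac{L^\circ+U^\circ}{2}+\kappa_t\frac{L+U}{2}.\tag{3}$$

## 4 Limits of Resilience

### 4.1 Assumptions

**Assumption 1 (Communication).** The graph is static and $(2H+1)$-robust, and every honest agent has at least $2H+1$ in-neighbors. Each receiver's fixed weights on itself and its in-neighbors sum to one and are at least $a_\star>0$.

These are PARC's graph and weight conditions. We call such networks *admissible*.

**Assumption 2 (Learning).** Step sizes satisfy $\alpha_t>0$, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. For some $K<\infty$, every coordinate obeys $\operatorname{sp}(\xi_t)\le K\alpha_t(1+S_t)$.

PARC's linear critics have innovations $\alpha_t(h_{i,t}-G_tx_{i,t})$ with a common matrix $G_t$, read through fixed invertible probes. Its reward parameters lie in compact sets, so Assumption 2 holds when features are bounded.

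**Assumption 3 (Symmetric links and full exposure).** Links between honest agents are bidirectional, and every honest agent has $H$ Byzantine in-neighbors.

Only Theorem 1(ii) uses Assumption 3.

### 4.2 Main Results

Let $W_T(m)$ be the shortest interval of rounds that starts at $m$ and has $\sum\alpha_t\ge T$. Consider the conditions

$$\sum_t\kappa_t^D=\infty,\tag{4}$$

$$\lim_{m\to\infty}\sum_{t\in W_T(m)}\kappa_t^D=\infty\quad\text{for every }T>0.\tag{5}$$

Asymptotic notation in $\kappa$ refers to $\kappa\downarrow0$ on a fixed network.

**Theorem 1 (Exact retention threshold).** *Let Assumptions 1–2 hold and let $(\kappa_t)$ be nonincreasing.*

*(i) TPSC guarantees agreement under (4) and critic consensus under (5). At constant retention, $T_{1/2}=O(\kappa^{-D})$.*

*(ii) Under Assumption 3, each condition is also necessary, and $T_{1/2}=\Theta(\kappa^{-D})$. The counterexamples use a fixed screen. For (5), they use a one-state PARC instance with a scalar reward critic.*

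For $\kappa_t=(t+1)^{-\beta}$ and $\alpha_t=(t+1)^{-\nu}$ with $0<\nu\le1$, condition (4) reads $\beta D\le1$ and condition (5) reads $\beta D<\nu$. Learning needs more retention because private rewards keep recreating disagreement.

**Theorem 2 (One additional flag).** *Let Assumptions 1–2 hold.*

*(i) If each receiver flags at most $H$ senders per round, TPSC guarantees agreement and critic consensus for every schedule, including $\kappa_t\equiv0$. Its halving time is bounded independently of the schedule.*

*(ii) If $n\ge4H+1$, then $D\le n-2H-1$. For every such $n$ and $H$, some admissible network has $D=n-2H-1$ and satisfies the conclusions of Theorem 1(ii) with at most $H+1$ flags per receiver.*

The exponent $n-1$ can therefore be lowered by exactly $2H$. Part (i) covers PARC's distance screen, which flags one sender. It holds because flagged messages still set the endpoints of $I$. The same mechanism prevents TPSC from being attenuating for small $\kappa$ (Section 5.1).

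**Theorem 3 (The price of attenuation).** *Fix $c\in(0,1)$, and suppose*

$$D_\star:=n-4H-2\lceil\sqrt n\rceil-1\ \ge\ 2H.$$

*(i) There are an admissible network with $n$ honest agents and constants $c',\kappa_0>0$, depending only on $n,H,c$, with the following property. Under screens with $H$ flags per receiver, every $(\kappa,c)$-attenuating rule with $0<\kappa\le\kappa_0$ has*

$$T_{1/2}\ \ge\ c'\big(\kappa\log(1/\kappa)\big)^{-D_\star}.$$

*A rule that is $((t+1)^{-\beta},c)$-attenuating in each round $t$, with $\beta D_\star>1$, does not guarantee agreement there.*

*(ii) The midpoint rule is $(\kappa_t,1/2)$-attenuating in round $t$, and it satisfies Theorem 1(i) on every admissible network.*

For $c\le1/2$, the best worst-case exponent among attenuating rules thus lies between $D_\star$ and $n-2H-1$. For fixed $H$, it is $(1-o(1))n$.

## 5 Examples

### 5.1 Detected Attackers Keep Their Influence

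Call a screen *correct* if it flags exactly the Byzantine in-neighbors.

**Proposition 1.** *Take an admissible complete graph with $H$ Byzantine agents, uniform weights, a correct screen and no innovations. Start $H$ honest agents at $1$ and the others at $0$. For every retention schedule, one attack makes TPSC converge to $0$ and another makes it converge to $H/n$.*

The effect appears in a single update. Let $z=0$, let one unflagged sender report $1$, and let the other unflagged senders report $0$. If $H$ flagged senders report $0$, the output is $0$. If they report $2$, their slots are replaced by $z$, but $I$ widens to $[0,1]$ and the output is at least $a_\star$.

### 5.2 Scheduled Trust Avoids the Exponent

Theorem 3 needs attenuation in every round. Suppose the agents know a bound $\bar n\ge n$. Let an epoch consist of $\bar n$ rounds with output $U^\circ$, then $\bar n$ rounds with output $L^\circ$, then $\bar n$ rounds with output $(L+U)/2$.

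**Proposition 2.** *On an admissible network without innovations, each epoch multiplies the span by at most $1-2^{-D-1}$ under every screen. Under a correct screen, honest agents agree exactly from round $2\bar n$ onward, on a value independent of all Byzantine messages.*

This rule ignores the flags in the last third of each epoch. If the screen was correct, the safe intervals have already collapsed to a point by then.

## 6 Conclusion

Retention in TPSC may vanish, at a rate set by a percolation time of the honest graph. The worst-case exponent is $n-2H-1$ for $n\ge4H+1$, and no safe, responsive rule that attenuates suspects in every round saves more than $O(\sqrt n+H)$ in it. We leave open the $\sqrt n$ gap, exact thresholds for individual networks outside Assumption 3, and unbounded features.

## GUIDE TO THE APPENDICES

| Result | Proof | Supporting estimates (Appendix B) |
|---|---|---|
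| Theorem 1: threshold | A.1 | Lemmas 1–4 |
| Theorem 2: flag budget | A.2 | Lemmas 1–4 |
| Theorem 3: attenuation | A.3 | Lemmas 1–3 |
| Propositions 1–2 | C | Lemmas 1 and 3 |

## A Proofs of the Main Results

### A.1 Exact retention threshold

*Proof of Theorem 1(i).* Lemma 1 gives $D<\infty$. By Lemma 2, round $t$ is $a_\star\kappa_t$-interior in the sense of Appendix B.2. Cut an interval $W=[t_0,t_1)$ into blocks of $D$ rounds and a remainder. The last retention value of a block is the smallest in that block and dominates all later ones. The $D$th powers of these last values therefore sum to at least $D^{-1}\sum_W\kappa_t^D-1$. Lemma 3 gives, in each coordinate,

$$\operatorname{sp}(z_{t_1})\le\rho(W)\operatorname{sp}(z_{t_0})+\sum_{t\in W}\operatorname{sp}(\xi_t),\qquad \rho(W)=\exp\Big[-\frac{a_\star^D}{2}\Big(\frac1D\sum_{t\in W}\kappa_t^D-1\Big)\Big].\tag{6}$$

Without innovations, this proves agreement under (4) and the halving-time bound.

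Now assume (5). Take $T$ small enough that $\vartheta:=2KTe^{2KT}\le1/4$. A late window $W=W_T(t_0)$ has step-size sum at most $2T$ and $\rho(W)\le1/4$. Since $1+S_{t+1}\le(1+K\alpha_t)(1+S_t)$, the innovation spans on $W$ sum to at most $\vartheta(1+S_{t_0})$. Hence (6) gives

$$S_{t_1}\le S_{t_0}/2+\vartheta.$$

Along consecutive windows, the endpoint spans have limit superior at most $2\vartheta$. Inside a window, $S_t\le S_{t_0}+\vartheta(1+S_{t_0})$, so $\limsup_tS_t\le4\vartheta$. Let $T\downarrow0$. □

*Proof of Theorem 1(ii).* Choose a partition $(A,B)$ attaining (2), so that $\tau(A),\tau(B)\ge D$. Pick an honest $o\notin A_{D-1}$. For $1\le k\le D$, let $X_k$ be the component of $o$ in the honest graph with $A_{k-1}$ deleted.

For $k\ge2$, a member of $X_k$ lies outside $A_{k-1}$. It thus has at most $H$ neighbors in $A_{k-2}$, and its other honest neighbors lie in $X_{k-1}$. So $(X_k)$ is a shield with $X_1\subseteq B$. In the same way, $A$ contains the first layer of a depth-$D$ shield with root $o'$.

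Apply Lemma 4 to the first shield and its mirror image to the second. They prescribe flags and messages at disjoint sets of receivers. If honest proposals have span at most $s$ on $W=[t_0,t_1)$, subtraction gives

$$z_{o,t_1}-z_{o',t_1}\ge\min_Bz_{t_0}-\max_Az_{t_0}+\sum_{t\in W}\Big(\min_B\xi_t-\max_A\xi_t\Big)-2Cs\sum_{t\in W}\kappa_t^D.\tag{7}$$

**Agreement.** Start $B$ at $1$ and $A$ at $0$ in round $t_0$, with no innovations. Then $S_{t_1}\ge1-2C\sum_W\kappa_t^D$. If (4) fails, a late $t_0$ keeps the span above $1/2$ forever. At constant retention, $T_{1/2}\ge(4C\kappa^D)^{-1}$.

**Critic consensus.** Take one state, and let the joint action include a fair random sign. Use this sign as both the utility feature and the reward-critic feature, with probe $1$. Give agents in $B$ the reward-parameter set $[1,2]$ and agents in $A$ the set $[-2,-1]$. The feature has square one, so PARC's reward regression has innovation

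$$\xi_{i,t}=\alpha_t(\eta_{i,t}-z_{i,t}),$$

where $\eta_{i,t}$ is agent $i$'s current projected reward estimate. For all labels,

$$\operatorname{sp}(\xi_t)\le\alpha_t(4+S_t),\qquad \min_B\xi_t-\max_A\xi_t\ge\alpha_t(2-S_t).$$

If (5) fails, then for some $T>0$ the sums $\sum\kappa_t^D$ stay bounded along a sequence of windows $W_T(t_0)$ with $t_0\to\infty$. Suppose $S_t\to0$. We may then take $s\to0$ along these windows. The left side of (7) tends to zero, while its right side has limit inferior at least $2T$. This contradiction shows that consensus fails on every sample path. □

### A.2 One additional flag

*Proof of Theorem 2.* (i) By Lemma 2, every round is $a_\star$-interior. Repeat the proof of Theorem 1(i) with $1$ in place of $\kappa_t$. Condition (5) then holds because $\alpha_t\to0$.

(ii) Consider any partition $(A,B)$. A finite $\tau(A)$ is at most $n-|A|$. If both times are finite, their minimum is at most $\lfloor n/2\rfloor\le n-2H-1$. If $\tau(B)=\infty$, then $A$ contains a closed set. Lemma 1 gives $|A|\ge2H+1$ and $\tau(A)<\infty$, so $\tau(A)\le n-2H-1$. The remaining case is symmetric.

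For equality, put $d=n-2H-1$. Take a core $A$ of $2H+1$ agents and a path $B=\{1,\dots,d\}$, with these honest links:

- each core agent hears the rest of the core and $H$ path agents;
- each path agent hears its neighbors on the path;
- agent $1$ also hears $H+1$ core agents, and every other path agent hears $H$ core agents.

No subset of $B$ is closed, since its smallest member has at least $H+1$ in-neighbors outside it. Every closed set therefore contains a core agent. That agent has $3H$ honest in-neighbors, of which at most $H$ are outside the set. The set thus has at least $2H+1$ members, including at least $H+1$ of the core. Any two closed sets intersect, and Lemma 1 supplies an admissible network in which each honest agent hears $H$ attackers.

The core is closed, so $\tau(B)=\infty$. Percolation from the core gains one path agent per step, so $\tau(A)=d$. Hence $D=d$.

The sets $X_k=\{k,\dots,d\}$ form a shield rooted at $d$. The constant sets $X'_k=A$ form a shield rooted at any core agent. Thus (7) and its consequences hold. The screen of Lemma 4 flags $H+1$ senders at each path agent and $H$ at each core agent. □

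### A.3 The price of attenuation

*Proof of Theorem 3(i).* Write $k=\lceil\sqrt n\rceil$, $d=D_\star$ and $m=n-4H-k=d+k+1$.

**The network.** The honest agents are a ring $(r_p)_{p\in\mathbb Z_m}$, a lane $q_1,\dots,q_k$, a set $V$ of size $H$ and a set $Y$ of size $3H$. Since $k\le m\le k^2$, we can choose $k$ ring agents, called *taps* and numbered in cyclic order, with successive gaps between $1$ and $k$. The honest links are as follows.

| Receiver | Honest in-neighbors |
|---|---|
| $r_p$ | $r_{p-1}$ and all of $V$ |
| $q_1$ | $H+1$ ring agents, including tap $1$ |
| $q_j$, $j\ge2$ | $q_{j-1}$ and $H$ ring agents, including tap $j$ |
| member of $Y$ | $q_k$ and $H$ ring agents |
| member of $V$ | all of $Y$ |

Every agent has at least $H+1$ honest in-neighbors, so a closed set contains an in-neighbor of each of its members. The graph without the ring is acyclic. Walking backward therefore shows that every closed set meets the ring.

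A closed set that avoids $V$ contains the predecessor of each of its ring members, and hence all $m\ge2H+1$ ring agents. A closed set that meets $V$ also contains at least $2H$ of the $3H$ members of $Y$. Thus closed sets have at least $2H+1$ members and intersect pairwise. Add $H$ Byzantine agents as in Lemma 1.

**Two controls.** The screen always flags exactly $H$ honest senders and no Byzantine sender. All honest values start in $[0,1]$ and remain there by safety.

To make agent $i$ *follow* a set $F$ consisting of all but $H$ of its honest in-neighbors, flag the other $H$. The attackers copy the value of a member of $F$. If all values in $F$ are at least $v$, safety and responsiveness give

$$(v-z_i^+)_+\le(1-c)(v-z_i)_+,\tag{8}$$

where $z_i^+$ is the output. The mirror inequality holds too. Consider a path of at most $k$ successive followers whose source stays at least $v$. By induction on (8), for any integer $J\ge1$, follower $l$ is at least $v-l(1-c)^J$ from round $lJ$ onward. After $kJ$ rounds, all are at least $v-\eta$, where $\eta=k(1-c)^J$.

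To make ring agent $r_p$ *hold*, flag $V$ and let the attackers echo its own value $z$. Let $y$ be its predecessor's value. If the flagged values were also $z$, the safe interval would be $\{z\}$. Attenuation therefore gives $|z^+-z|\le\kappa|y-z|$. If $y\ge z$, at most $H$ received values lie below $z$, and safety gives $z^+\ge z$. Hence $z^+\ge(1-\kappa)z+\kappa\min\{z,y\}$, and for every $v$,

$$(v-z^+)_+\le(v-z)_++\kappa(v-y)_+.\tag{9}$$

**The invariant.** Set

$$J=\Big\lceil\frac dc\log\frac1\kappa\Big\rceil,\qquad\Lambda=2kJ,\qquad\epsilon=\kappa\Lambda.$$

For small $\kappa$, we have $\epsilon\le1/e$ and $2\eta\le2k\kappa^d\le\epsilon^d$. Define the loop

$$\mathcal C_j=V\cup Y\cup\{q_j,\dots,q_k\}\cup\{\text{tap }j\}.$$

To *run* this loop, let tap $j$ follow one member of $V$, let $q_j$ follow the tap, and let later lane agents follow their lane predecessors. Let members of $Y$ follow $q_k$, and members of $V$ follow $2H$ members of $Y$. By the mirror of (8), running the loop preserves any common upper bound on its values.

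A stage lasts $\Lambda$ rounds. At its start there are an active tap $j$, located at $r_p$, and levels $\theta^-\ge0$ and $\theta^+\le1$ such that:

- **(a)** every value in $\mathcal C_j$ is at most $\theta^-$;
- **(b)** for $1\le l\le d$, the value of $r_{p-d-1+l}$ is at least $\theta^+-\epsilon^l$.

Call the $d$ agents in (b) the *block*. Initially the block has value $1$, all other honest agents have value $0$, and $(\theta^-,\theta^+)=(0,1)$.

**One stage.** Let the next tap $j'$ be $r_{p+g}$, where $1\le g\le k$. Since $d+g+1\le m$, the agents $r_p,\dots,r_{p+g}$ are outside the block. Agents not mentioned below receive arbitrary controls.

The block holds throughout the stage. Let $x_l(u)$ be the positive part of the shortfall of its $l$th agent below $\theta^+$ after $u$ rounds. The block's predecessor has shortfall $x_0(u)\le1$. Since $\kappa=\epsilon/\Lambda$, induction on (9) gives

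$$x_l(u)\le(1+1/\Lambda)^u\epsilon^l\le e\,\epsilon^l,\qquad 0\le u\le\Lambda.\tag{10}$$

In the first $kJ$ rounds, run $\mathcal C_j$. The set $\mathcal C_{j'}\setminus\mathcal C_j$ consists of tap $j'$, together with $q_1,\dots,q_{k-1}$ when $j'=1$. Give these agents the controls they have when $\mathcal C_{j'}$ runs. They form a path of at most $k$ followers fed from $V$. At the end of this half, all of $\mathcal C_{j'}$ is at most $\theta^-+\eta$.

In the last $kJ$ rounds, run $\mathcal C_{j'}$, which frees the old tap. Let $r_p,\dots,r_{p+g-1}$ follow their ring predecessors. Their source $r_{p-1}$ stays at least $\theta^+-e\epsilon^d$ by (10), so they finish at least $\theta^+-e\epsilon^d-\eta$.

Update the levels to $\theta^-+\eta$ and $\theta^+-e\epsilon^d-\eta$. Then (a) holds for $j'$. Agents entering the block have zero shortfall. An agent that remains in it with new index $l$ had index $l+g$, so its shortfall is at most $e\epsilon^{l+g}\le\epsilon^l$. This restores (b).

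**Counting stages.** Each stage reduces $\theta^+-\theta^-$ by at most $4\epsilon^d$. After $u$ stages, the span is at least $1-(4u+1)\epsilon^d$. It exceeds $1/2$ for $\Omega(\epsilon^{-d})$ stages, which proves the bound on $T_{1/2}$.

For the decreasing schedule, let a stage starting in round $t$ use $\kappa=(t+1)^{-\beta}$. Its length is $O(\log t)$, and its parameter $\epsilon$ is $O(t^{-\beta}\log t)$. The next stage's parameter $\epsilon'$ satisfies $\epsilon'/\epsilon\to1$. Hence $e\epsilon^{l+g}\le(\epsilon')^l$ for all $l\le d$ in late stages, and the invariant persists. If $\beta d>1$, the losses $4\epsilon^d$ are summable. A late start then keeps the span above $1/2$ forever. □

*Proof of Theorem 3(ii).* Safety follows from $I^\circ\subseteq I$. The interval $I^\circ$ does not depend on flagged values. With $H$ flags, $I$ lies within the range of $z$ and the unflagged values, which gives attenuation.

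There are at least $H+1$ unflagged senders. If all report at least $v\ge z$, then $L=L^\circ=z$ and $U,U^\circ\ge v$. This and its mirror image give responsiveness with $c=1/2$. Finally, the rule is $\kappa_t/2$-interior by Lemma 2, so the proof of Theorem 1(i) applies with $1/2$ in place of $a_\star$. □

## B Supporting Derivations

### B.1 Closed sets

**Lemma 1 (Robustness and closed sets).** *In an admissible network, closed sets intersect pairwise and have at least $2H+1$ members. Consequently $1\le D<n$. Conversely, suppose an honest graph on $n\ge3H+1$ agents has these two properties. Adding $H$ Byzantine agents, each linked in both directions to every other agent, gives an admissible network for any positive weights.*

*Proof.* Call a nonempty vertex set *insular* if each member has at most $2H$ in-neighbors outside it. Robustness says that insular sets intersect pairwise. Closed sets are insular. A closed set of size at most $2H$ would have a nonempty insular complement, which is impossible. If both sides of a partition failed to percolate, they would leave two disjoint closed sets. This gives $D<n$.

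For the converse, let $N=n+H$. An insular set of honest agents is closed, because each member hears all $H$ attackers. An insular set containing an attacker has at least $N-2H\ge2H+1$ members. It therefore meets every set of size at least $2H+1$, and hence every insular set. Two closed sets meet by hypothesis. Finally, singletons are not closed, so each honest agent has at least $H+1$ honest and $H$ Byzantine in-neighbors. □

### B.2 Contraction

Call a round *$\mu$-interior* if every honest output lies in $[L+\mu(U-L),\,U-\mu(U-L)]$.

**Lemma 2 (Interior outputs).** *TPSC is $a_\star\kappa_t$-interior. With at most $H$ flags per receiver, it is $a_\star$-interior. The midpoint rule is $\kappa_t/2$-interior.*

*Proof.* By symmetry it suffices to prove the upper bounds. Every slot in (1) lies in $I$. If $L=z$, the self slot equals $L$. Otherwise some sender reports exactly $L$, and its slot is at most $(1-\kappa_t)U+\kappa_tL$. In this case at least $H+1$ senders report at most $L$. With at most $H$ flags, one of them is unflagged and its slot equals $L$. Every slot has weight at least $a_\star$, which proves both claims for TPSC. Finally, (3) is at most $(1-\kappa_t)U+\kappa_t(L+U)/2$. □

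**Lemma 3 (Block contraction).** *Suppose each round $u$ is $\mu_u$-interior, with $\mu_u\ge0$. Then $\operatorname{sp}(z_{t+1})\le\operatorname{sp}(z_t)+\operatorname{sp}(\xi_t)$, and*

$$\operatorname{sp}(z_{t+D})\le\Big(1-\frac12\prod_{u=t}^{t+D-1}\mu_u\Big)\operatorname{sp}(z_t)+\sum_{u=t}^{t+D-1}\operatorname{sp}(\xi_u).$$

*Proof.* Outputs lie in the range of honest proposals. After $k$ rounds, honest values therefore lie between

$$m_k=\min z_t+\sum_{u=t}^{t+k-1}\min\xi_u\qquad\text{and}\qquad M_k=\max z_t+\sum_{u=t}^{t+k-1}\max\xi_u.$$

This proves the first claim, and the second when $\operatorname{sp}(z_t)=0$.

Otherwise split the agents at the midpoint of their range. One part percolates within $D$ steps. By symmetry, let it be the lower part $A$. Put $\Delta_k=\frac12\operatorname{sp}(z_t)\prod_{u=t}^{t+k-1}\mu_u$. We claim that $z_{i,t+k}\le M_k-\Delta_k$ on $A_k$, which holds for $k=0$.

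A member of $A_{k+1}$ lies in $A_k$ or has $H+1$ in-neighbors there. In round $t+k$, its interval thus satisfies $L\le M_{k+1}-\Delta_k$ and $U\le M_{k+1}$. Its output is at most $M_{k+1}-\mu_{t+k}\Delta_k$, which proves the claim. Since $A_D=\mathcal N^+$, the final span is at most $M_D-m_D-\Delta_D$. □

### B.3 Shields

**Lemma 4 (Loss through a shield).** *Let $(X_k)$ be a shield of depth $d$ with root $o$, and suppose every member of $X_1$ hears $H$ attackers. Define the level $\ell(i)=\max\{k:i\in X_k\}$. Each $i\in X_1$ flags exactly its honest in-neighbors of lower level, and the attackers send it the largest honest proposal. There is a constant $C$, independent of the schedule, such that whenever honest proposals have span at most $s$ on $[t_0,t_1)$, TPSC satisfies*

$$z_{o,t_1}\ge\min_{X_1}z_{t_0}+\sum_{t=t_0}^{t_1-1}\min_{X_1}\xi_t-Cs\sum_{t=t_0}^{t_1-1}\kappa_t^d.$$

*Proof.* Define a Markov chain $P$ on $X_1$. From $i$, it moves to each unflagged honest in-neighbor $j$ with probability $a_{ij}$, and otherwise stays at $i$. Levels never decrease along the chain.

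Every state can reach $o$. Indeed, trace a path from $o$ backward inside the current $X_k$ until it reaches $o$ or a higher level, and repeat. The expected hitting times $h_i$ of $o$ are therefore finite. They satisfy $h_o=0$ and $(Ph)_i=h_i-1$ for $i\ne o$. Put

$$\bar h=\max\{1,\max_ih_i\},\qquad\lambda=\big(1-1/(2\bar h)\big)^{1/d}.$$

Starting from $\epsilon_{t_0-1}=0$ and $b_{t_0}=\min_{X_1}z_{t_0}$, define

$$\epsilon_t=\min\{1,\max\{2\bar h\kappa_t,\lambda\epsilon_{t-1}\}\},\qquad\tilde b_t=b_t+\min_{X_1}\xi_t,\qquad b_{t+1}=\tilde b_t-2\bar hs\epsilon_t^d.$$

We prove by induction that

$$z_{i,t}\ge b_t-sh_i\epsilon_t^{\ell(i)}\qquad(i\in X_1).\tag{11}$$

This holds at $t_0$. If it holds at $t$, the proposals satisfy it with $\tilde b_t$ in place of $b_t$. In particular $\tilde z_{o,t}\ge\tilde b_t$, so every honest proposal is at least $\tilde b_t-s$. If $\epsilon_t=1$, every output is at least $\tilde b_t-s\ge b_{t+1}$, and the step is complete.

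Otherwise $\kappa_t\le\epsilon_t/(2\bar h)$. Consider $i\in X_1$ of level $\ell$. At most $H$ received values lie below $\min_{X_{\ell-1}}\tilde z_t$, so

$$L\ge\min_{X_{\ell-1}}\tilde z_t\ge\tilde b_t-s\bar h\epsilon_t^{\ell-1}.$$

The $H$ attacking messages make $U$ at least as large as every honest value received. The slots of (1) therefore satisfy three bounds:

- an unflagged honest slot is at least its sender's proposal;
- a Byzantine slot is at least $\tilde z_{i,t}$;
- a flagged slot is at least $(1-\kappa_t)\tilde z_{i,t}+\kappa_tL$.

Unflagged honest senders have level at least $\ell$, and $\epsilon_t\le1$. Summing the slots gives

$$\tilde b_t-z_{i,t+1}\le s\epsilon_t^\ell(Ph)_i+s\kappa_t\bar h\epsilon_t^{\ell-1}\le s\epsilon_t^\ell\big((Ph)_i+\tfrac12\big).$$

For $i=o$, this is at most $2\bar hs\epsilon_t^d=\tilde b_t-b_{t+1}$. For $i\ne o$, it equals

$$s\epsilon_t^\ell\big(h_i-\tfrac12\big)\le sh_i(\lambda\epsilon_t)^\ell\le sh_i\epsilon_{t+1}^\ell.$$

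Since $b_{t+1}\le\tilde b_t$, this proves (11) at $t+1$.

Finally, $\epsilon_t^d\le(2\bar h\kappa_t)^d+\lambda^d\epsilon_{t-1}^d$. Summation gives $\sum\epsilon_t^d\le(2\bar h)^{d+1}\sum\kappa_t^d$. Evaluating (11) at the root proves the lemma with $C=(2\bar h)^{d+2}$. □

## C Proofs for the Examples

*Proof of Proposition 1.* Theorem 2(i) gives agreement. If the attackers always send $0$, an agent at $0$ receives at most $H$ other values and never moves. The limit is $0$.

Suppose instead that they always send $2$. Let the two honest groups hold $a<b$ in $[0,1]$, and put $N=n+H$. Every safe interval is $[a,b]$, and every Byzantine slot is replaced by the receiver's value. Hence

$$a^+=a+\frac HN(b-a),\qquad b^+=b-\frac{n-H}{N}(b-a).$$

The gap is multiplied by $H/N$, and the honest mean $H/n$ is preserved. □

*Proof of Proposition 2.* All outputs lie in $I$, and the last $\bar n\ge D$ rounds are $1/2$-interior. Lemma 3 gives the contraction.

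Under a correct screen, $I^\circ$ depends only on honest values. In the first $\bar n$ rounds, each set $\{i:z_i>v\}$ evolves by bootstrap percolation and stabilizes. Let $v_0$ be the smallest honest value at that time. No agent at $v_0$ has $H+1$ honest in-neighbors above $v_0$, so these agents form a closed set. This set percolates, since otherwise it would be disjoint from another closed set, contrary to Lemma 1.

In the next $\bar n$ rounds, $\{i:z_i\le v_0\}$ evolves by percolation and no value falls below $v_0$. All honest agents therefore reach $v_0$. Every later safe interval is $\{v_0\}$. □
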